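# A proximal interior point method for semi-infinite linear programming on a Hilbert space, with iteration bounds from Kolmogorov widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs whose variable lies in a Hilbert space and whose constraints depend continuously on a parameter in $[0,1]$. We assume that an optimal solution exists and that a strictly feasible point is known. We give an interior point method whose outputs are strictly feasible and, as the tolerance $\epsilon$ tends to zero, converge in norm to the optimal solution nearest that point. If the constraint vectors are of Hölder class $C^r$, $r>0$, an $O(\epsilon)$-optimal output takes $O(\epsilon^{-2/(4r+3)}\ln^9(1/\epsilon))$ iterations, each a fixed number of matrix products. For every $r$, this exponent is below the exponent $\min\{2/3,1/(2r)\}$ obtained from ball oracle acceleration and the Lee–Sidford method. Continuous linear programming serves as an example.

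## 1 Introduction

A linear control problem with constraints at every instant has infinitely many variables and infinitely many inequalities. Iteration bounds expressed in either number then say nothing. In this paper we bound the iterations of an interior point method (IPM) by how well finite-dimensional subspaces approximate the constraint vectors.

Todd [11] identifies the IPMs that have a natural semi-infinite limit, and Vanderbei [13] shows that semi-infinite affine scaling can converge to a non-optimal point. Schättler [10] analyses a method of centres, and Kaplan and Tichatschke [6] a proximal barrier method. Tunçel and Todd [12] bound iteration counts in terms of smoothness for certain subclasses. Azmi and De Marchi [1] treat nonsmooth problems on a Hilbert space, with total complexity bounds under assumptions on the barrier path.

Our starting point is the paper of Lim and Moore [8], who carry Ye's potential reduction method [14] to a Hilbert space. Their strong convergence theorem needs a solution, a strictly feasible point and four further hypotheses: a bounded feasible set, convergence of the discretized solutions, convergence of the discretized algorithms uniformly in the mesh, and regularity of the lower bound update. It gives no rate. Moreover, boundedness forces the space to be finite-dimensional (Proposition 2.1).

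The best rates we know of come from applying finite methods to a discretization, given a bound on the norm of a solution. For $C^r$ data one can project onto a subspace of dimension $O(\epsilon^{-1/r})$ and use the $\sqrt{\text{rank}}$ method of Lee and Sidford [7]. Alternatively, one can apply the ball oracle acceleration of Carmon et al. [2] to a softmax. Up to logarithms, the iteration counts compare as follows.

| Method | $C^r$ data | $r=1/2$ | $r=1$ | $r=3/2$ |
|---|---|---|---|---|
| Projection and [7] | $\epsilon^{-1/(2r)}$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ |
| Softmax and [2] | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ |
| Corollary 4.1 | $\epsilon^{-2/(4r+3)}$ | $\epsilon^{-2/5}$ | $\epsilon^{-2/7}$ | $\epsilon^{-2/9}$ |

We keep the first two hypotheses of [8] and drop the other four. Theorem 4.1 gives an iteration bound for arbitrary continuous data, and Theorem 4.2 gives strong convergence of the outputs as $\epsilon\to0$. The algorithm differs from that of [8], whose scaling operator is compact and so has no bounded inverse in infinite dimensions. We count iterations in exact arithmetic. We make no claim about total arithmetic cost, for which see [5], or about optimality of the exponent.

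Several ingredients are borrowed. The barrier is a regularized variant of the Lewis weight barrier [7], written with an auxiliary matrix as in [4]. The trace estimate in Lemma 4.3 is of the kind used for ridge leverage scores [3]. The outer loop is a relaxed proximal point method [9], and the least norm solution is selected by classical Tikhonov regularization. Predicted starting points for proximal subproblems, with tolerance of order $T^{-3/2}$ over $T$ steps, appear for monotone equations in [15]. The main new step is to control the change of metric by the divergence of the barrier alone (Proposition 2.2 and Lemma 4.1). As a result, the costs of the proximal method and of the barrier add instead of multiplying.

## 2 Semi-infinite LP and the potential function

Let $X$ be a real Hilbert space and $c\in X$. Let $a_i:[0,1]\to X$ and $b_i:[0,1]\to\mathbf R$ be continuous. The problem is

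$$(P)\quad\begin{cases}\langle c,x\rangle\to\min\\ \langle a_i(\eta),x\rangle\le b_i(\eta),\quad i=1,\dots,m,\ \eta\in[0,1].\end{cases}$$

**Assumption 2.1** *$(P)$ has an optimal solution.*

**Assumption 2.2** *A point $\bar x$ satisfying every constraint strictly is given.*

Move $\bar x$ to the origin, divide each constraint by its right hand side, and rescale $x$ and $c$. We may then suppose that $\|c\|\le1$ and that the constraints are

$$\langle a,x\rangle\le1,\qquad a\in\mathcal A,$$

where $\mathcal A$ is a compact subset of the unit ball. All estimates refer to this normalization. Let $x^*$ be the optimal solution of least norm, $z^*=\langle c,x^*\rangle$ and $R=1+\|x^*\|$. The algorithm does not use $R$. The letter $C$ denotes absolute constants.

**Proposition 2.1** *Under Assumption 2.2, if the feasible set is bounded then $\dim X<\infty$.*

Proof: Suppose feasible points have norm at most $\rho>0$. Take a finite $1/(2\rho)$-net of $\mathcal A$. If $\dim X=\infty$, some $x$ of norm $2\rho$ is orthogonal to the net. This $x$ is feasible, a contradiction. ∎

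The Kolmogorov widths of $\mathcal A$ are

$$\delta_n=\inf_{\dim S\le n}\ \max_{a\in\mathcal A}\operatorname{dist}(a,S),$$

where $S$ runs over subspaces of $X$. Fix $0<\epsilon\le1/16$ and put $\ell=\ln(1/\epsilon)$ and $\zeta=\epsilon/\ell$. Call an integer $n$ *admissible* if

$$1\le n\le\lceil\epsilon^{-4/3}\rceil,\qquad \delta_n\le\epsilon n^{3/4}.\tag{1}$$

Since $\delta_n\le1$, the value $\lceil\epsilon^{-4/3}\rceil$ is always admissible. The algorithm is given an admissible $n$ and a $\zeta$-net $\mathcal N\subset\mathcal A$ with $J$ points. Its parameters are

$$L=\ln(J/\epsilon),\quad \Lambda=20L^2,\quad\theta=10^{-2},\quad\xi=10^{-5}/\Lambda,$$

$$K=\max\{\ell\sqrt n,\ (3/\xi)^{2/3}\},\quad\lambda=K^2,\quad\kappa=K^3.$$

Note that $L\ge\ell>2$ and $10^4<K\le CL^{4/3}\sqrt n$.

Let $Y$ be the span of $c$ and $\mathcal N$, and let $\Omega=\{x\in Y:\langle a,x\rangle<1\text{ for all }a\in\mathcal N\}$. For $x\in\Omega$, the point $x/(1+\zeta\|x\|)$ is strictly feasible for $(P)$. As $z^*\ge-R$, this gives

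$$\langle c,x\rangle-z^*\ge-R\zeta\|x\|,\qquad x\in\Omega.\tag{2}$$

The variable of the method is a pair $\omega=(x,M)$, with $x\in\Omega$ and $M$ a positive definite operator on $Y$. For $a\in\mathcal N$ put

$$s=1-\langle a,x\rangle,\qquad v=\langle Ma,a\rangle/s^2,\qquad w=ve^v,$$

and write $\mathbb E$ for the average over $\mathcal N$. Given $p\in Y$ and $t>0$, the potential function is

$$\phi_{p,t}(x,M)=t\langle c,x\rangle+\frac\lambda2\|x\|^2+\frac\kappa2\|x-p\|^2+\Psi(x,M),$$

$$\Psi(x,M)=\mathbb E[e^v-\ln s]+\kappa\operatorname{tr}M-\ln\det M.$$

With $Q=\mathbb E[e^v\,a\otimes a/s^2]$, its gradients in $x$ and $M$ are

$$g=tc+\lambda x+\kappa(x-p)+\mathbb E[(1+2w)a/s],\qquad G=\kappa I+Q-M^{-1}.$$

For $h\in Y$ and self-adjoint $H$, define

$$\|h\|_M^2=\langle M^{-1}h,h\rangle,\quad\|H\|_M^2=\operatorname{tr}[(M^{-1}H)^2],\quad\|(h,H)\|_M^2=\|h\|_M^2+\|H\|_M^2.$$

If $\|M'-M\|_M\le\rho<1$, then $(1-\rho)M\preceq M'\preceq(1+\rho)M$, and so

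$$(1+\rho)^{-1}\|\cdot\|_M\le\|\cdot\|_{M'}\le(1-\rho)^{-1}\|\cdot\|_M.\tag{3}$$

The *residual* is the dual norm of the gradient:

$$\operatorname{res}_{p,t}(\omega)=\big(\langle Mg,g\rangle+\operatorname{tr}[(MG)^2]\big)^{1/2}.$$

We omit $p,t$ when they are fixed.

**Lemma 2.1** *Suppose that at $(x,M)$*

$$\tfrac78M^{-1}\preceq\kappa I+Q\preceq\tfrac98M^{-1}.\tag{4}$$

*Then $v\le L$ on $\mathcal N$, and the second derivatives in any direction $(h,H)$ satisfy*

$$\Psi''\ge\langle Qh,h\rangle+\tfrac1{10}\|H\|_M^2,\qquad\tfrac1{10}\|(h,H)\|_M^2\le\phi''\le14L^2\|(h,H)\|_M^2.$$

Proof: Each summand of $M^{1/2}QM^{1/2}$ has norm $w/J$. Hence $w\le9J/8$, which gives $v\le L$.

Put $\sigma=\langle a,h\rangle/s$ and $\alpha=\langle Ha,a\rangle/\langle Ma,a\rangle$, with $\alpha=0$ if $a=0$. At $\omega+\tau(h,H)$ the value of $v$ becomes $v(1+\tau\alpha)/(1-\tau\sigma)^2$. Therefore

$$\Psi''=\mathbb E\big[\sigma^2+w\{v(\alpha+2\sigma)^2+4\alpha\sigma+6\sigma^2\}\big]+\|H\|_M^2.$$

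With $\tilde H=M^{-1/2}HM^{-1/2}$, the Cauchy–Schwarz inequality and (4) give

$$\mathbb E[w\alpha^2]\le\operatorname{tr}(\tilde H^2M^{1/2}QM^{1/2})\le\tfrac98\|H\|_M^2.$$

The expression in braces lies between $\sigma^2-\frac45\alpha^2$ and $(L+1)(2\alpha^2+8\sigma^2)$. Also $\langle Qh,h\rangle=\mathbb E[e^v\sigma^2]$, $1+w\ge e^v$ and $w\le Le^v$. This proves the lower bound on $\Psi''$, together with

$$\Psi''\le(1+8L(L+1))\langle Qh,h\rangle+(1+\tfrac94(L+1))\|H\|_M^2.$$

The bounds on $\phi''=\Psi''+(\lambda+\kappa)\|h\|^2$ follow from (4), $\lambda\le\kappa$ and $L>2$. ∎

For fixed $x$, the function $\Psi(x,\cdot)$ has a positive definite Hessian. It tends to infinity at the boundary of the positive definite cone and at infinity. So it has a unique minimizer $M(x)$, which is smooth in $x$ by the implicit function theorem. There $M(x)^{-1}=\kappa I+Q$, so (4) holds. Define

$$B(x)=\Psi(x,M(x)),\qquad D(x,x')=\langle\nabla B(x')-\nabla B(x),x'-x\rangle.$$

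Then $\nabla B(x)=\mathbb E[(1+2w)a/s]$, evaluated at $(x,M(x))$.

**Proposition 2.2** *$B$ is convex on $\Omega$. If $D=D(x,x')\le10^{-2}$, then*

$$\|M(x')-M(x)\|_{M(x)}\le5\sqrt D,\qquad\|x'-x\|_{M(x)}^2\le2\big(D+\kappa\|x'-x\|^2\big).$$

Proof: Put $h=x'-x$ and $M_\tau=M(x+\tau h)$. Since $G=0$ along this curve, the second derivative of $B(x+\tau h)$ equals $\Psi''$ in the direction $(h,\dot M_\tau)$. By Lemma 2.1 it is nonnegative, and

$$D\ge\int_0^1\Big(\langle(M_\tau^{-1}-\kappa I)h,h\rangle+\tfrac1{10}\|\dot M_\tau\|_{M_\tau}^2\Big)d\tau,$$

with both terms nonnegative. Thus $\int_0^1\|\dot M_\tau\|_{M_\tau}d\tau\le\sqrt{10D}$. Since $\dot M_\tau\preceq\|\dot M_\tau\|_{M_\tau}M_\tau$, we get $M_\tau\preceq e^{\sqrt{10D}}M_0\preceq1.4M_0$. It follows that $\|M_1-M_0\|_{M_0}\le1.4\sqrt{10D}$ and $D+\kappa\|h\|^2\ge\|h\|_{M_0}^2/1.4$. ∎

The first estimate contains no term $\kappa\|x'-x\|^2$. The metric can therefore stay nearly constant over a step that is long in that metric.

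## 3 Algorithm

We first show how to reduce the potential for fixed $p$ and $t$.

**Lemma 3.1** *Let $\omega=(x,M)$ have $\operatorname{res}(\omega)\le\theta$. Then $\phi$ is defined on the ball $\|\omega'-\omega\|_M\le1/(5\Lambda)$, and its Hessian there lies between $\frac1{11}\|\cdot\|_M^2$ and $\Lambda\|\cdot\|_M^2$.*

Proof: The hypothesis puts $\kappa I+Q$ between $(1\pm\theta)M^{-1}$, so $v\le L$. For $(h,H)=\omega'-\omega$ we have $|\alpha|\le\|H\|_M$ and $|\sigma|\le\sqrt v\,\|h\|_M$. Both are at most $1/(100L)$. Hence the new values satisfy $s'>0$, $|v'-v|\le0.04$ and $|2\ln(s'/s)|\le0.015$. So $\kappa I+Q$ changes by a factor between $e^{\pm0.055}$, and $M$ by a factor between $1\pm0.01$. Thus (4) holds at $\omega'$. Now apply Lemma 2.1 and (3). ∎

The *corrector* is

$$\omega^+=\big(x-\Lambda^{-1}Mg,\ M-\Lambda^{-1}MGM\big).\tag{5}$$

Its second component is a damped Newton–Schulz step for inverting $\kappa I+Q$. Neither (5) nor the residual requires an inverse, since $MG=M(\kappa I+Q)-I$.

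A stationary point of $\phi_{p,t}$ is called its *centre*. It has the form $(\hat x,M(\hat x))$, where

$$\nabla B(\hat x)+tc+\lambda\hat x+\kappa(\hat x-p)=0.\tag{6}$$

Since $B$ is convex, there is at most one centre.

**Proposition 3.1** *Let $\rho=\operatorname{res}(\omega)\le\theta$. Then*

$$\phi(\omega^+)\le\phi(\omega)-\frac{\rho^2}{2\Lambda},\qquad\operatorname{res}(\omega^+)\le\Big(1-\frac1{13\Lambda}\Big)\rho.$$

*If $\rho\le\xi$, the centre $\hat\omega$ exists and $\|\hat\omega-\omega\|_M\le11\xi$.*

Proof: The corrector is a gradient step for $\|\cdot\|_M$ of length $\rho/\Lambda$. Lemma 3.1 gives the decrease of $\phi$. It also bounds the new gradient by $(1-1/(11\Lambda))\rho$ in the old dual norm. By (3), changing the norm costs a factor of at most $1+\theta/\Lambda$, and $\frac1{11}-\theta>\frac1{13}$.

If $\rho\le\xi$, then $\phi>\phi(\omega)$ on the boundary of the ball in Lemma 3.1, because $22\xi<1/(5\Lambda)$. The minimizer over the ball is therefore stationary. Strong convexity places it within $11\rho$ of $\omega$. ∎

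We next move $p$ towards $x$, increase $t$ at a rate $\beta\ge0$, and predict the new centre along a secant.

**Step($\beta$).** For $\Delta\ge0$ put

$$p(\Delta)=p_k+\Delta(x_k-p_k),\quad t(\Delta)=t_k+\Delta\beta,\quad x(\Delta)=x_k+\frac{\Delta}{\Delta_{k-1}}(x_k-x_{k-1}).$$

Let $F(\Delta)=\operatorname{res}_{p(\Delta),t(\Delta)}(x(\Delta),M_k)$, with $F(\Delta)=\infty$ if $x(\Delta)\notin\Omega$.

1. Let $\bar\Delta=\min\{1,2\Delta_{k-1}\}$. If $F(\bar\Delta)\le\theta$, take $\Delta_k=\bar\Delta$. Otherwise find by bisection a $\Delta_k\in(0,\bar\Delta)$ with $\theta/2\le F(\Delta_k)\le\theta$, and call the step *short*.
2. Set $p_{k+1}=p(\Delta_k)$ and $t_{k+1}=t(\Delta_k)$.
3. Starting from $(x(\Delta_k),M_k)$, apply (5) until the residual is at most $\xi$. Call the result $(x_{k+1},M_{k+1})$ and increase $k$ by one.

**Algorithm $(P_\epsilon)$:**

```
k = 0;  x_{-1} = x_0 = p_0 = 0;  M_0 = I/κ;  t_0 = 1;  Δ_{-1} = 1;
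while t_k < λ/ε do
  begin
    T = t_k;
    while t_k < 2T do Step(T/K);
    while K‖x_k − p_k‖ > 1/ℓ do Step(0)
  end;
return x_ε = x_k / (1 + ζ‖x_k‖)
```

At the start $v\le1/\kappa$, so $\|g\|\le2.1$ and $\operatorname{tr}Q\le1.1$. The initial residual is thus at most $3/\sqrt\kappa\le\xi$. Hence $F(0)\le\xi$ at every step. The function $F$ is continuous with values in $[0,\infty]$, since $Q$ blows up at the boundary of $\Omega$. So each bisection terminates.

One pass through the outer loop is a *round*. An *iteration* is one evaluation of the gradient and residual, either at a trial point or for a corrector. An orthonormal basis of $Y$ is found once from the inner products of the data. In this basis, an iteration takes a fixed number of products of matrices of order at most $J+1$.

## 4 Convergence results

Let $(\hat x_k,\hat M_k)$ be the centre for $(p_k,t_k)$. Define

$$u_k=\hat x_k-p_k,\qquad e_k=x_k-\hat x_k,\qquad E_k=D(\hat x_k,\hat x_{k+1})+\frac\kappa4\|u_{k+1}-u_k\|^2.$$

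We give $M,p,t$ the same values at index $-1$ as at index $0$, so that $E_{-1}=0$. Proposition 3.1, (3) and $\hat M_k^{-1}\succeq\kappa I$ give

$$\sqrt\kappa\,\|e_k\|\le\|(e_k,M_k-\hat M_k)\|_{\hat M_k}\le12\xi.\tag{7}$$

The update of $p$ gives

$$\hat x_{k+1}-\hat x_k=\Delta_k(u_k+e_k)+u_{k+1}-u_k.\tag{8}$$

We charge short steps to the quantities $E_k/\Delta_k$, and then bound their sum.

**Lemma 4.1** *If step $k$ is short, then*

$$\frac{\xi^2}{\Delta_k}<\frac{E_k}{\Delta_k}+\frac{E_{k-1}}{\Delta_{k-1}}.$$

Proof: Put $q=\Delta_k/\Delta_{k-1}\le2$, and suppose that $E_k+qE_{k-1}\le\xi^2$. Let

$$h=\hat x_{k+1}-\hat x_k-q(\hat x_k-\hat x_{k-1}).$$

By (8),

$$h=(u_{k+1}-u_k)-q(1-\Delta_{k-1})(u_k-u_{k-1})+\Delta_k(e_k-e_{k-1}).$$

Hence $\sqrt\kappa\|h\|\le(2+2\sqrt2+24)\xi\le30\xi$.

To pass to the local norm, put $y=h/(2+2q)$ and

$$f(\tau)=B(\hat x_k+\tau y)-B(\hat x_k)-\tau\langle\nabla B(\hat x_k),y\rangle.$$

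The point $\hat x_k+2y$ equals $(\hat x_{k+1}+q\hat x_{k-1})/(1+q)$. Convexity of $B$ therefore gives

$$f(2)\le\frac{D(\hat x_k,\hat x_{k+1})+qD(\hat x_k,\hat x_{k-1})}{1+q}\le\xi^2.$$

Since $f$ is convex and nonnegative, $D(\hat x_k,\hat x_k+y)=f'(1)\le f(2)\le\xi^2$. Proposition 2.2 now yields

$$\|h\|_{\hat M_k}^2\le72\xi^2+2\kappa\|h\|^2\le(44\xi)^2,\qquad\|\hat M_{k+1}-\hat M_k\|_{\hat M_k}\le5\xi.$$

By Proposition 3.1, the correctors of one step have local lengths summing to at most $13\theta$. Thus $M_k\succeq0.87M_{k-1}$, and so $\hat M_k\succeq M_{k-1}/2$. This gives $\|e_{k-1}\|_{\hat M_k}\le11\sqrt2\,\xi\le16\xi$. Now

$$x(\Delta_k)-\hat x_{k+1}=-h+(1+q)e_k-qe_{k-1}.$$

The trial pair $(x(\Delta_k),M_k)$ is therefore within $(44+36+32+12+5)\xi=129\xi$ of the new centre in $\|\cdot\|_{\hat M_k}$. By (3), it is within $130\xi$ in $\|\cdot\|_{\hat M_{k+1}}$. Lemma 3.1 at the new centre, together with (3), gives $F(\Delta_k)\le131\Lambda\xi<\theta/2$. So the step is not short. ∎

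**Lemma 4.2** *Suppose step $k$ uses the rate $\beta$, and put $V_j=\frac\kappa2\|u_j\|^2+\beta(\langle c,\hat x_j\rangle-z^*)$. Then*

$$V_{k+1}\le V_k-\frac{E_k}{2\Delta_k}-\Delta_k\Big(\frac\lambda2\|x_k-p_k\|^2-144\xi^2\Big).$$

Proof: Write $\Delta=\Delta_k$, $d=\hat x_{k+1}-\hat x_k$ and $u'=u_{k+1}-u_k$. Subtract the two equations (6), take the inner product with $d$, and use (8):

$$D(\hat x_k,\hat x_{k+1})+\Delta\beta\langle c,d\rangle+\lambda\|d\|^2+\kappa\Delta\langle u',u_k+e_k\rangle+\kappa\|u'\|^2=0.$$

Consequently

$$V_{k+1}-V_k=-\frac{D(\hat x_k,\hat x_{k+1})+\lambda\|d\|^2+\kappa\|u'\|^2}{\Delta}+\frac\kappa2\|u'\|^2-\kappa\langle u',e_k\rangle.$$

We have $\Delta\le1$ and $|\langle u',e_k\rangle|\le\|u'\|^2/(4\Delta)+\Delta\|e_k\|^2$. With (7), this gives

$$V_{k+1}-V_k\le-\frac{E_k+\lambda\|d\|^2}{\Delta}+144\xi^2\Delta.$$

Finally, $\Delta(x_k-p_k)=d-u'$ and $2\lambda\le\kappa/4$. Hence $\lambda\Delta^2\|x_k-p_k\|^2\le2\lambda\|d\|^2+E_k$, and the result follows. ∎

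Call $k$ *settled* if $K\|x_k-p_k\|\le1/\ell$. Rounds begin and end at settled indices. Throughout the algorithm $t_k\le3\lambda/\epsilon$. For such $t$, (2) gives

$$t(\langle c,x\rangle-z^*)\ge-3\lambda R\|x\|/\ell,\qquad x\in\Omega.\tag{9}$$

At a pair $(x,M(x))$ define $\nu=\mathbb E[1+2w]$ and $\mu=\mathbb E[(1+2w)/s]$. Then

$$\mu=\nu+\langle\nabla B(x),x\rangle,\qquad\langle\nabla B(x),x^*-x\rangle\le\nu.\tag{10}$$

The widths enter only through the next lemma.

**Lemma 4.3** *At the centre of a settled index $k$,*

$$\nu\le C\lambda R^2/\ell,\qquad\|\hat x_k\|^2\le\|x^*\|^2+CR^2/\ell,\qquad t_k(\langle c,\hat x_k\rangle-z^*)\le C\lambda R^2.$$

Proof: Write $x=\hat x_k$, $t=t_k$ and $y=Ku_k$. By (7), $\|y\|\le2/\ell$. Equation (6) becomes

$$\nabla B(x)+tc+\lambda(x+y)=0.\tag{11}$$

By (9), (10) and (11),

$$\mu\le\nu+tR+\lambda\big(5R\|x\|/\ell-\|x\|^2\big)\le\nu+4\lambda R^2/\epsilon.$$

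Put $\delta=2\epsilon n^{3/4}>\delta_n$. Choose a subspace of dimension at most $n$ within $\delta$ of every point of $\mathcal A$, and project it onto $Y$. This gives an orthogonal projection $\Pi$ on $Y$, of rank at most $n$, with $\|a-\Pi a\|\le\delta$ on $\mathcal N$. Let $s_0=2\delta/\sqrt\kappa$. The choice of $K$ gives $s_0\le4\epsilon/\ell\le1/4$.

Let $Q_0$ be the part of $Q$ contributed by constraints with $s\ge s_0$, and put $Z=(\kappa I+Q_0)^{-1}Q_0$. We have $M(x)\preceq(\kappa I+Q_0)^{-1}$, $Z\preceq I$ and $Z\preceq Q_0/\kappa$. Therefore

$$\mathbb E[w\,1_{s\ge s_0}]=\operatorname{tr}(M(x)Q_0)\le\operatorname{tr}Z\le n+\frac{\operatorname{tr}((I-\Pi)Q_0)}\kappa\le n+\frac{\delta^2\,\mathbb E[e^v]}{\kappa s_0^2}\le n+\frac\nu4.$$

The remaining constraints contribute at most $s_0\mu$ to $\nu$. Hence

$$\nu\le1+2n+\frac\nu2+\frac\nu4+\frac{16\lambda R^2}\ell.$$

Since $n\le\lambda/\ell^2$, the first assertion follows.

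Next, (10) and (11) give $t(\langle c,x\rangle-z^*)\le\nu+\lambda\langle x+y,x^*-x\rangle$. Also $2\langle x+y,x^*-x\rangle\le\|x^*\|^2-\|x\|^2+\|y\|^2$. Thus

$$t(\langle c,x\rangle-z^*)+\frac\lambda2\|x\|^2\le\frac\lambda2\|x^*\|^2+\frac{C\lambda R^2}\ell.$$

This proves the third assertion. Combined with (9), it gives first $\|x\|\le CR$ and then the second assertion. ∎

**Lemma 4.4** *Over any finite initial part of a round,*

$$K\|u_k\|\le CR,\qquad\sum E_k/\Delta_k\le CKR^2,\qquad\sum\Delta_k\le C\ell^2KR^2.$$

Proof: In the first inner loop, $\beta=T/K$ and $\sum\Delta_k\le K+1$. By Lemma 4.3, $V\le CKR^2$ at the start of the round. By Lemma 4.2, the same holds throughout this loop with a larger $C$.

Let $U$ be the maximum of $K\|u_k\|$ over the part of this loop under consideration. The round starts with $\|p\|\le CR$, and each step moves $p$ by at most $\Delta_k(U+1)/K$. Hence $\|\hat x_k\|\le C(R+U)$. By (9) with $t=T$,

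$$V_k\ge\tfrac12K(K\|u_k\|)^2-CKR(R+U).$$

At an index attaining $U$, this forces $U\le CR$. Then $V_k\ge-CKR^2$, and summing Lemma 4.2 bounds $\sum E_k/\Delta_k$.

In the second inner loop, $\beta=0$. So $V=\kappa\|u\|^2/2$ is nonnegative and starts at a value of at most $CKR^2$. Each step taken has $\lambda\|x_k-p_k\|^2>1/\ell^2$, and $144\xi^2\le1/(4\ell^2)$. It therefore reduces $V$ by at least $E_k/(2\Delta_k)+\Delta_k/(4\ell^2)$. All three bounds follow. ∎

We can now prove the main results.

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, with the normalization of Section 2. Let $0<\epsilon\le1/16$, let $n$ satisfy (1), and let the net have $J$ points. Then Algorithm $(P_\epsilon)$ stops after at most*

$$CR^3\sqrt n\,\ln^9(J/\epsilon)$$

*iterations. Its output is strictly feasible for $(P)$, and*

$$\langle c,x_\epsilon\rangle-z^*\le CR^2\epsilon,\qquad\|x_\epsilon\|^2\le\|x^*\|^2+\frac{CR^2}{\ln(1/\epsilon)}.$$

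Proof: *Number of steps.* Each completed round at least doubles $t$, so there are at most $1+\log_2(\lambda/\epsilon)\le CL$ rounds.

A step with $\Delta_k<1$ is either short or has $\Delta_k=2\Delta_{k-1}$. Since $\Delta_{-1}=1$, these steps split into blocks, each a short step $k$ followed by $j\ge0$ doublings with $2^j\Delta_k<1$. Such a block has $1+j\le1/\Delta_k$ steps. By Lemmas 4.1 and 4.4, any finite initial part of the run has at most

$$\sum\Delta_k+2\xi^{-2}\sum E_k/\Delta_k\le CL^5KR^2$$

steps. In particular, the algorithm stops.

*Iterations per step.* By Proposition 3.1, a step uses at most $1+13\Lambda\ln(\theta/\xi)\le CL^2\ln L$ correctors.

To count bisections, put $N=RJ/\epsilon$. The quantities $\kappa$ and $t_k$ are at most $N^C$. By Lemma 4.4, so are $\|p_k\|$, $\|x_k\|$ and $\|\hat x_k\|$. At any centre $v\le L$, so $\nu\le N^C$. Equations (6) and (10) then give $\mu\le N^C$. Since $1/s\le J\mu$, we get $\kappa I\preceq\hat M_k^{-1}\preceq N^CI$. Thus $\|\cdot\|_{M_k}$ is within a factor $N^C$ of the Euclidean norm.

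The trial values of $x,p,t$ are $N^C$-Lipschitz functions of $q=\Delta/\Delta_{k-1}\in[0,2]$, and the gradient is affine in $(p,t)$. By Lemma 3.1, if $F<\theta/2$ at one value of $q$, then $F\le\theta$ within distance $N^{-C}$ of it. Bisection maintains an interval with $F<\theta/2$ at one end and $F>\theta$ at the other. It therefore ends after at most $C\ln N=C(L+\ln R)$ trials.

Since $K\le CL^{4/3}\sqrt n$, the total number of iterations is at most

$$CL^5KR^2(L^2\ln L+\ln R)\le CR^3\sqrt n\,L^9.$$

*The output.* Strict feasibility was noted before (2). The last index $k$ is settled and has $t_k\ge\lambda/\epsilon$. The norm bound follows from Lemma 4.3 and (7).

At the centre, $|\langle a,e_k\rangle|/s\le12\xi\sqrt L\le1$, so $|\langle\nabla B(\hat x_k),e_k\rangle|\le\nu$. Hence (11) gives $t_k|\langle c,e_k\rangle|\le C\lambda R^2$. With Lemma 4.3, $\langle c,x_k\rangle-z^*\le CR^2\epsilon$. Finally, since $\langle c,x_\epsilon\rangle\ge-R$,

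$$\langle c,x_\epsilon\rangle=\langle c,x_k\rangle-\zeta\|x_k\|\langle c,x_\epsilon\rangle\le\langle c,x_k\rangle+CR^2\epsilon.\qquad∎$$

Write $r=j+\gamma$, with $j\ge0$ an integer and $0<\gamma\le1$. We say that $a_i$ is of class $C^r$ if its $j$th derivative exists and is Hölder continuous in norm with exponent $\gamma$.

**Corollary 4.1** *Let Assumptions 2.1 and 2.2 hold, and let each $a_i$ be of class $C^r$, $r>0$. For suitable $n$ and $\mathcal N$, the algorithm returns a strictly feasible point with cost $z^*+O(\epsilon)$ in*

$$O\big(\epsilon^{-2/(4r+3)}\ln^9(1/\epsilon)\big)$$

*iterations. The constants depend on the problem and on $\bar x$. The $b_i$ need only be continuous.*

Proof: The elements of $\mathcal A$ have the form $\rho a_i(\eta)$, with $\rho$ in a bounded interval. Partitioning the ranges of $\rho$ and $\eta$ gives a net with $J$ polynomial in $1/\epsilon$.

Taylor expansion on $N$ equal subintervals approximates every $a_i(\eta)$ to within $O(N^{-r})$ from a subspace of dimension at most $m(j+1)N$. Hence $\delta_n=O(n^{-r})$. So there is an admissible $n=O(\epsilon^{-4/(4r+3)})$, and Theorem 4.1 applies. ∎

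Convergence requires neither smoothness nor uniqueness of the solution.

**Theorem 4.2** *Let Assumptions 2.1 and 2.2 hold. For $j\ge4$, let $x^j$ be the output of Algorithm $(P_\epsilon)$ with $\epsilon=2^{-j}$, for any admissible $n$ and any $\zeta$-net. Then $x^j$ converges in norm to the optimal solution nearest $\bar x$.*

Proof: In the normalized problem this solution is $x^*$. By Theorem 4.1, the $x^j$ are feasible, their costs tend to $z^*$, and $\limsup\|x^j\|\le\|x^*\|$. Every weak cluster point is therefore optimal and has norm at most $\|x^*\|$, so it equals $x^*$. Thus $x^j\rightharpoonup x^*$, and

$$\limsup\|x^j-x^*\|^2=\limsup\|x^j\|^2-\|x^*\|^2\le0.\qquad∎$$

For $C^r$ data the bounds for successive $j$ grow geometrically. The bound of Corollary 4.1 therefore also covers the computation of all of $x^4,\dots,x^j$.

## 5 Example

Lim and Moore [8] apply their method to continuous linear programming over twice differentiable functions. We consider the version with free initial values:

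$$(CLP)\quad\begin{cases}\int_0^1c(\tau)'x(\tau)\,d\tau\to\min\\ A(\eta)x(\eta)+\int_0^1W(\eta,\tau)x(\tau)\,d\tau\le b(\eta)\\ x(\eta)\ge0,\qquad\eta\in[0,1].\end{cases}$$

Here $c$ is square integrable, $b$ is continuous, and the matrices $A$ and $W$ are twice continuously differentiable. Take $X=H^2([0,1];\mathbf R^d)$ with

$$\|x\|^2=|x(0)|^2+|\dot x(0)|^2+\int_0^1|\ddot x(\tau)|^2d\tau.$$

In the coordinates $(x(0),\dot x(0),\ddot x)$, evaluation of a component at $\eta$ is represented by $(1,\eta,(\eta-\cdot)_+)$. Its derivative in $\eta$ is $(0,1,1_{[0,\eta]})$, which is Hölder continuous with exponent $1/2$. All constraint vectors are therefore of class $C^{3/2}$.

Suppose $(CLP)$ has a solution in $X$ and a known strictly feasible point. Then the outputs satisfy the constraints at every instant and converge in $H^2$. Accuracy $O(\epsilon)$ takes $O(\epsilon^{-2/9}\ln^9(1/\epsilon))$ iterations.

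For instance, these hypotheses hold when $\int_0^1x$ is maximized subject to $0\le x\le b$, with $b\in H^2$ positive: the solution is $b$, and $b/2$ is strictly feasible. By Proposition 2.1, no strictly feasible instance of $(CLP)$ has a bounded feasible set in $X$, so none is covered by the convergence theorems of [8].

## References

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[3] M.B. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *Proc. SODA*, 2017.

[4] M.B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *Proc. STOC*, 2015.

[5] S. Jiang, R. Kyng and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

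[6] A. Kaplan and R. Tichatschke. Proximal interior point method for convex semi-infinite programming. *Optimization Methods and Software*, 15, 2001.

[7] Y.T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[8] A.E.B. Lim and J.B. Moore. A potential reduction interior point method for semi-infinite linear programming on a Hilbert space. The Australian National University.

[9] R.T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976, pp 877–898.

[10] U. Schättler. An interior-point method for semi-infinite programming problems. *Annals of Operations Research*, 62, 1996.

[11] M.J. Todd. Interior-point algorithms for semi-infinite programming. *Mathematical Programming*, 65, 1994, pp 217–245.

[12] L. Tunçel and M.J. Todd. Asymptotic behavior of interior-point methods: a view from semi-infinite programming. *Mathematics of Operations Research*, 21, 1996, pp 354–381.

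[13] R.J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Mathematics of Operations Research*, 20, 1995, pp 163–174.

[14] Y. Ye. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming*, 50, 1991, pp 239–258.

[15] Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213, 2026.
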